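\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\jj}{\mathsf{j}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Sharp intrinsic characterizations of inexact proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreau's theorem recognizes a proximal operator without reference to its penalty. We determine how well an \emph{inexact} proximal operator can be recognized in the same way. A mapping that is monotone, $L$-Lipschitz and conservative up to an error $\epsilon\le LR$ lies within $7\epsilon^{2/3}(LR)^{1/3}$ of an $L$-Lipschitz proximal operator on a ball of radius $R$, in every dimension. This rate is optimal already in the plane, even when any two of the three conditions hold exactly. We then consider mappings whose $k$-dimensional sections are all $\epsilon$-close to $L$-Lipschitz proximal operators. Over all dimensions, their largest possible distance to a proximal operator has the order $\epsilon+\epsilon^{2/3}(LR\log\log k/\log k)^{1/3}$ for large $k$. A dimension-free finiteness principle follows. To conclude that a mapping is $O(\epsilon)$-close to a proximal operator, it suffices to test its subsets of $Q^{O(Q)}$ points, where $Q=LR/\epsilon$, and subsets of $Q^{o(Q)}$ points do not suffice. We also obtain the optimal accuracy with which a single penalty explains the outputs of inexact forward-backward splitting.
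\end{abstract}

\section{Introduction}
By a theorem of Moreau \cite{moreau}, the proximal operators of convex penalties are the nonexpansive gradients of convex functions. Gribonval and Nikolova \cite{gn} showed that dropping nonexpansiveness gives the proximal operators of arbitrary penalties. Both results are intrinsic: they decide whether a mapping is a proximal operator by looking only at the mapping. This paper proves sharp quantitative counterparts for inexact operators.

\paragraph{Context of the paper.}
Splitting methods minimize a sum $f+\phi$ through the operator
\[
\prox_\phi(y)\in\operatorname*{arg\,min}_{x\in\RR^N}\ \phi(x)+\tfrac12\|x-y\|^2 .
\]
In plug-and-play methods this operator is replaced by a learned mapping $\g$, and no penalty is given. Training can promote firm nonexpansiveness \cite{pesquet}, or impose a gradient structure and penalize the Lipschitz constant \cite{hurault}. The remaining properties of a proximal operator then hold approximately at best. For instance, common denoisers are not conservative \cite{rs}.

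Lauga and Vaiter \cite{lv} study six kinds of approximation of a given $\prox_\phi$. The simplest, their type (a), is the bound $\|\g-\prox_\phi\|\le\epsilon$, and they measure the quality of the other five by bounds of this form. They derive necessary conditions, such as Lipschitz continuity up to an additive constant. They close by asking whether the error can be estimated a posteriori when $\phi$ is unknown.

The distance to an unknown target cannot be read from $\g$ alone. The distance to the \emph{nearest} proximal operator, which we call the backward error, does depend only on $\g$. This leads to the question: \emph{if a mapping nearly has the properties of a proximal operator, how close must it be to one?}

\paragraph{Related works.}
Error models for proximal algorithms usually start from a fixed penalty \cite{sv,lv}, as does recent work on mismatched denoisers \cite{xu}. For exact data, interpolation by smooth convex functions is well understood \cite{thg,alm}. A local hypothesis needs some room, because a smooth convex function on a convex set may have no global extension with the same constant \cite{drori}.

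The stability of convexity was first studied for function values \cite{hu}, where the best constants grow with the dimension \cite{dhr}. For errors in the slope, P\'ales \cite{pales} proved a linear estimate on the real line. A dual statement is the martingale Wasserstein inequality of Jourdain and Margheriti \cite{jm}, which Br\"uckerhoff and Juillet \cite{bj} disproved in the plane. Our planar lower bound uses their configuration of points.

Finiteness principles are known for smooth selection \cite{fil} and for strongly convex interpolation \cite{drake}, with numbers of points that depend on the dimension. Dimension-free Helly theorems are known for convex sets in Euclidean space \cite{abmt}. We know of no earlier sharp uniform stability estimate for Moreau's theorem, nor of a dimension-free finiteness principle for proximal operators.

Our proofs use several classical ideas. These are Rockafellar's construction of a potential \cite{rock}, Maurey's sampling argument \cite{maurey} applied along a tree as in \cite{kmn}, the construction of convex functions by optimizing over martingales \cite{pisier}, and the division of a tree into heavy and light edges \cite{st}.

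\paragraph{Contributions.}
Let $B_R$ be the closed ball of radius $R$ centered at $0$. For $0<L<\infty$, let $\cP_L$ be the set of $L$-Lipschitz gradients of convex functions on $\RR^N$. These are the proximal operators of $(1-1/L)$-weakly convex penalties.

\begin{definition}
The \textbf{backward error} of $\g$ on $B_R$ is
\[
d_{L,R}(\g)=\inf_{P\in\cP_L}\ \sup_{x\in B_R}\|\g(x)-P(x)\| .
\]
We write $d_{\infty,R}(\g)$ when $P$ ranges over the proximal operators on $B_R$ of all penalties. Thus $d_{\infty,R}\le d_{L,R}$.
\end{definition}

The first test relaxes the conditions in Moreau's theorem. We write $\omega(\Gamma)$ for the line integral of $\g$ along a polygonal path $\Gamma$, and $|\Gamma|$ for the length of $\Gamma$.

\begin{definition}\label{def:moreau}
A mapping $\g$ satisfies \textbf{Moreau's conditions up to $\epsilon$} on a ball $B$ if, for all $x,y\in B$ and all closed polygons $\Gamma\subset B$,
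\begin{align}
\langle \g(x)-\g(y),x-y\rangle&\ge-\epsilon\|x-y\|,\tag{M}\\
\|\g(x)-\g(y)\|&\le L\|x-y\|+\epsilon,\tag{L}\\
|\omega(\Gamma)|&\le\epsilon|\Gamma|.\tag{C}
\end{align}
\end{definition}

Condition (L) is the regularity criterion of \cite{lv}. The second test examines low-dimensional sections. For an affine subspace $E$, let $\Pi_E$ be the orthogonal projection onto its direction.

\begin{definition}\label{def:sections}
A mapping $\g$ has \textbf{$\epsilon$-proximal $k$-sections} on $B$ if every affine subspace $E$ of dimension at most $k$ carries a convex function $\Psi_E:E\to\RR$, with $L$-Lipschitz gradient, such that $\|\Pi_E\g-\nabla\Psi_E\|\le\epsilon$ on $E\cap B$.
\end{definition}

A mapping within $\epsilon/2$ of an element of $\cP_L$ passes both tests. We prove the optimal converses, which are summarized in Table~\ref{tab}. To state them, set $Q=LR/\epsilon$ and, for $k\ge2$,
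\begin{equation}\label{eq:m}
k_m=2(m+m^2+\dots+m^m),\qquad m(k)=\max\{m\ge1: k_m\le k\}.
\end{equation}
Then $m(2)=1$, and $m(k)\sim\log k/\log\log k$ as $k\to\infty$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
\textbf{Test passed with error $\epsilon$}&\textbf{Backward error}&\textbf{Upper bound}&\textbf{Sharpness}\\\hline
Moreau's conditions&$\epsilon^{2/3}(LR)^{1/3}$&Th.~\ref{th:moreau}&Th.~\ref{th:plane}\\\hline
Sections of dimension $k$&$\epsilon+\epsilon^{2/3}(LR/m(k))^{1/3}$&Th.~\ref{th:sections}&Th.~\ref{th:tree}\\\hline
Subsets of $Q^{CQ}$ points&$\epsilon$&Th.~\ref{th:finite}(i)&Th.~\ref{th:finite}(ii)\\\hline
\end{tabular}
\caption{\label{tab}Worst-case backward error on $B_R$ over all dimensions, up to absolute constants, for tests made on $B_{4R}$. The first upper bound keeps the constant $L$. The other two allow $2L$. The lower bounds hold against all penalties.}
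\end{table}

In particular, the exponent $2/3$ cannot be improved by examining sections of any fixed dimension, or even of dimension polynomial in $1/\epsilon$.

\paragraph{Notations.}
All mappings are Borel measurable, and $\|\cdot\|$ is the Euclidean norm. The integral of $\g$ along a segment is
\[
\omega(x,y)=\int_0^1\langle\g(x+t(y-x)),y-x\rangle\,dt .
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $0<\epsilon\le LR$.

\section{Optimization background}

\subsection{Proximal operators and potentials}
\begin{proposition}[{\cite[Theorem 1 and Proposition 2]{gn}}]\label{prop:gn}
A mapping $P$ on a nonempty subset of $\RR^N$ is a proximal operator of some penalty if and only if it is a selection of $\partial\Phi$ for a convex l.s.c.\ function $\Phi$. A mapping on $\RR^N$ belongs to $\cP_L$ if and only if it is the proximal operator of a penalty $\phi$ such that $\phi+(1-1/L)\|\cdot\|^2/2$ is proper, convex and l.s.c.
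\end{proposition}

If $P$ is a selection of $\partial\Phi$ and $\|\g-P\|\le d$ on $B_R$, integration along segments gives
\begin{equation}\label{eq:int}
|\Phi(y)-\Phi(x)-\omega(x,y)|\le d\|x-y\|\qquad(x,y\in B_R).
\end{equation}
In the other direction, condition (C) gives a potential, as in \cite{rock}.

\begin{lemma}\label{lem:pot}
Let $\g$ be bounded on a ball $B\ni0$, with $|\omega(\Gamma)|\le\kappa|\Gamma|$ for all closed polygons in $B$. Then some $\psi:B\to\RR$ satisfies
\[
|\psi(y)-\psi(x)-\omega(x,y)|\le\kappa\|x-y\|\qquad(x,y\in B).
\]
\end{lemma}
\begin{proof}
Let $\psi(x)$ be the infimum of $\omega(\Gamma)+\kappa|\Gamma|$ over polygonal paths in $B$ from $0$ to $x$. Closing the path shows that $\psi(x)\ge\omega(0,x)-\kappa\|x\|>-\infty$. Appending $[x,y]$ gives $\psi(y)\le\psi(x)+\omega(x,y)+\kappa\|x-y\|$. Exchange $x$ and $y$ to conclude.
\end{proof}

\subsection{Approximate smooth convex interpolation}
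The next lemma is an approximate form of the extension theorems in \cite{thg,alm}. Its last step is the estimate for type (e) approximations in \cite{lv}.

\begin{lemma}\label{lem:smooth}
Let $\emptyset\ne K\subset B\subset\RR^N$, $\psi:B\to\RR$, $p:K\to\RR^N$ and $\eta\ge0$. Suppose that $y+(p(x)-p(y))/L\in B$ for all $x,y\in K$, and that
\[
-\eta\le\psi(z)-\psi(x)-\langle p(x),z-x\rangle\le\tfrac L2\|z-x\|^2+\eta\qquad(x\in K,\ z\in B).
\]
Then some $P\in\cP_L$ satisfies $\|P-p\|\le2\sqrt{L\eta}$ on $K$.
\end{lemma}
\begin{proof}
For $x\in K$, put $\ell_x=\psi(x)+\langle p(x),\cdot-x\rangle$ and $q_x=\ell_x+\frac L2\|\cdot-x\|^2$. The function $q_y-\ell_x$ is minimal at $y+(p(x)-p(y))/L$. At that point $\ell_x-\eta\le\psi\le q_y+\eta$. Hence $\ell_x-2\eta\le q_y$ on $\RR^N$.

The function $H=\sup_{y\in K}q_y^*$, where $^*$ is the Fenchel conjugate, is l.s.c.\ and $1/L$-strongly convex. It is proper because $H\le(\ell_x-2\eta)^*$. Therefore $\Psi=H^*$ is convex with $L$-Lipschitz gradient, and $\ell_x-2\eta\le\Psi\le q_x$. In particular $\Psi(x)\le\psi(x)$, so for all $z\in\RR^N$,
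\[
\langle p(x),z-x\rangle-2\eta\le\Psi(z)-\Psi(x)\le\langle\nabla\Psi(x),z-x\rangle+\tfrac L2\|z-x\|^2 .
\]
Taking $z=x+(p(x)-\nabla\Psi(x))/L$ gives $\|p(x)-\nabla\Psi(x)\|^2\le4L\eta$.
\end{proof}

\section{Recognizing approximations of a proximal operator}
For each test we first bound the backward error and then show that the bound is attained. Replacing $(\g,\epsilon)$ by $(\g/L,\epsilon/L)$ reduces every statement to $L=1$.

\subsection{Moreau's conditions}
\paragraph{Quality of the approximation.}
Lemmas \ref{lem:pot} and \ref{lem:smooth}, applied directly, give an error of order $\sqrt{\epsilon LR}$. Adding a small quadratic gives the optimal rate.

\begin{theorem}\label{th:moreau}
If $\g$ satisfies Moreau's conditions up to $\epsilon$ on $B_{4R}$, then some $P\in\cP_L$ satisfies
\[
\sup_{B_R}\|\g-P\|\le7\epsilon^{2/3}(LR)^{1/3}.
\]
\end{theorem}
\begin{proof}
Take $\psi$ from Lemma~\ref{lem:pot}. For $x,z\in B_{4R}$ and $r=\|z-x\|$, integrating (M) and (L) along $[x,z]$ gives
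\[
-2\epsilon r\le\psi(z)-\psi(x)-\langle\g(x),z-x\rangle\le\tfrac L2r^2+2\epsilon r .
\]
For $\delta>0$ we have $2\epsilon r\le\frac\delta2r^2+2\epsilon^2/\delta$. Apply Lemma~\ref{lem:smooth} to $\psi+\frac\delta2\|\cdot\|^2$ and $p=\g+\delta\Id$, with $K=B_R$, $B=B_{4R}$, the constant $L+2\delta$ and $\eta=2\epsilon^2/\delta$. Its first hypothesis holds because $\|p(x)-p(y)\|\le3(L+2\delta)R$ on $B_R$. We obtain $P_0\in\cP_{L+2\delta}$ with $\|P_0-p\|\le\epsilon\sqrt{8(L+2\delta)/\delta}$ on $B_R$.

Let $\theta=L/(L+2\delta)$ and $P=\theta P_0+(1-\theta)\g(0)\in\cP_L$. For $x\in B_R$,
\[
P(x)-\g(x)=\theta(P_0(x)-p(x))+\theta\delta x-(1-\theta)(\g(x)-\g(0)).
\]
Since $(1-\theta)L\le2\delta$, this vector has norm at most $\epsilon\sqrt{8L/\delta}+3\delta R+\epsilon$. Choose $\delta=(L\epsilon^2/R^2)^{1/3}$, and use $\epsilon\le LR$ and $\sqrt8+4<7$.
\end{proof}

\begin{remark}
For $N=1$ the estimate is linear. The function $P(x)=\sup_{|y|\le R}[\g(y)-L(y-x)_+]-\epsilon/2$ is nondecreasing and $L$-Lipschitz. By (M) and (L), it is within $\epsilon/2$ of $\g$ on $B_R$.
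\end{remark}

\paragraph{Sharpness.}
Recall that $G$ is firmly nonexpansive if $2G-\Id$ is nonexpansive. Both $G$ and $\Id-G$ are then monotone and nonexpansive.

\begin{theorem}\label{th:plane}
Let $L=1$. There are a firmly nonexpansive $G:\RR^2\to\RR^2$ and a function $\psi:\RR^2\to\RR$ with nonexpansive gradient such that $\|G-\nabla\psi\|\le\epsilon/4$ on $\RR^2$ and
\[
\min\{d_{\infty,R}(G),\,d_{\infty,R}(\nabla\psi)\}\ge\tfrac1{128}\,\epsilon^{2/3}R^{1/3}.
\]
\end{theorem}
\begin{proof}
Let $n$ be the least integer larger than $(R/\epsilon)^{1/3}$, so that $2\le n\le2(R/\epsilon)^{1/3}$. Put $\theta=1/n$, $w=R/(2n^2)$, $h=nw$ and $\chi(y)=\max(-w,\min(y,w))$. Define
\[
\psi(x,y)=\tfrac14(y-\theta x)^2-\tfrac14\int_0^y\chi,\qquad G(x,y)=\nabla\psi(x,y)+\big(\tfrac\theta2\chi(y),0\big).
\]
Then $\|G-\nabla\psi\|\le\theta w/2\le\epsilon/4$, and the eigenvalues of $\nabla^2\psi$ lie in $[-1/4,5/8]$.

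The mapping $G$ is continuous and piecewise affine. For $|y|>w$ its Jacobian is symmetric, with eigenvalues in $[0,1]$. For $|y|<w$ its Jacobian is
\[
M=\begin{pmatrix}\theta^2/2&0\\-\theta/2&1/4\end{pmatrix}.
\]
Writing $z=(\alpha/\theta,\beta)$, we find
\[
\langle Mz,z\rangle-\|Mz\|^2=\tfrac14\big[(1-\theta^2)\alpha^2-\alpha\beta+\tfrac34\beta^2\big]\ge0 .
\]
So the Jacobian of $2G-\Id$ has norm at most $1$ on each piece, and $G$ is firmly nonexpansive.

Let $\g$ be $G$ or $\nabla\psi$. Suppose that $\g$ is within $d$ of a selection of $\partial\Phi$ on $B_R$, with $\Phi$ convex. On vertical segments and on the horizontal axis, $\omega$ equals the increment of $\psi$. By \eqref{eq:int}, $V=\Phi-\psi$ is $d$-Lipschitz along these segments. Since $\theta h=w$,
\[
\psi(x+h,w)+\psi(x-h,-w)-2\psi(x,0)=-w^2/4 .
\]
For $x=0,h,\dots,(n-1)h$ these points lie in $B_R$. By convexity of $\Phi$, the same second difference of $V$ is at least $w^2/4$. Moving the two outer points vertically to the axis gives
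\[
V(x+h,0)+V(x-h,0)-2V(x,0)\ge w^2/4-2dw .
\]
The sum of the $n$ left-hand sides telescopes and is at most $2dh=2dnw$. Hence $d\ge w/16=R/(32n^2)$, which proves the claim.
\end{proof}

\begin{remark}
Each of the three conditions can cause the loss by itself. The mapping $G$ satisfies (M) and (L) exactly, $\nabla\psi$ satisfies (L) and (C) exactly, and $\Id-\nabla\psi$ satisfies (M) and (C) exactly. In each case the third condition holds up to $\epsilon$. Moreover $d_{1,R}(\Id-\nabla\psi)=d_{1,R}(\nabla\psi)$, because $P\mapsto\Id-P$ preserves $\cP_1$. Adding zero components to $G$ and $\nabla\psi$ gives examples for every $N\ge2$.
\end{remark}

\subsection{Sections of dimension $k$}
\paragraph{Quality of the approximation.}
In Definition~\ref{def:sections}, each section has its own convex potential. The task is to replace all of them by a single one.

\begin{theorem}\label{th:sections}
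Let $k\ge2$ and $0<\tau\le1$. If $\g$ has $\epsilon$-proximal $k$-sections on $B_{4R}$, then
\[
d_{(1+\tau)L,R}(\g)\le\frac{C\sigma}{\sqrt\tau},\qquad\text{where}\quad\sigma=\epsilon+\epsilon^{2/3}\Big(\frac{LR}{m(k)}\Big)^{1/3}.
\]
\end{theorem}

Write $B=B_{4R}$ and $m=m(k)$. We prove the theorem under the following weaker assumption.

\begin{assumption}\label{ass}
We have $\|\g(x)-\g(y)\|\le L\|x-y\|+2\epsilon$ on $B$. For every set $Z\subset B$ of at most $k+1$ points, there is a convex $\Psi_Z:\operatorname{conv}Z\to\RR$ such that, for $x,y\in Z$ and $z\in\operatorname{conv}Z$,
\begin{align}
|\Psi_Z(y)-\Psi_Z(x)-\omega(x,y)|&\le\epsilon\|x-y\|,\label{eq:A1}\\
\Psi_Z(z)-\Psi_Z(x)&\ge\langle\g(x),z-x\rangle-\epsilon\|z-x\|.\label{eq:A2}
\end{align}
\end{assumption}

Definition~\ref{def:sections} implies this assumption. For the first bound, use a section through $x$ and $y$ whose direction contains $\g(x)-\g(y)$. For the others, use the affine hull of $Z$.

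The first step controls the circulation of $\g$.

\begin{lemma}\label{lem:circ}
Under Assumption~\ref{ass}, every closed polygon in $B$ satisfies $|\omega(\Gamma)|\le\kappa|\Gamma|$, where $\kappa=(9+2\lceil\log_k(8Q)\rceil)\epsilon$. Moreover $\kappa\le C\sigma$.
\end{lemma}
\begin{proof}
For a path $\Gamma$ from $x$ to $y$, let $e(\Gamma)=|\omega(\Gamma)-\omega(x,y)|$. If $|\Gamma|\le\epsilon/L$, then $\|\g-\g(x)\|\le3\epsilon$ on $\Gamma\cup[x,y]$, so $e(\Gamma)\le6\epsilon|\Gamma|$.

Cut an arbitrary path into $k$ pieces $\Gamma_l$ of equal length. Applying \eqref{eq:A1} to their endpoints gives $e(\Gamma)\le\sum_le(\Gamma_l)+2\epsilon|\Gamma|$. By induction, $e(\Gamma)\le(6+2i)\epsilon|\Gamma|$ whenever $|\Gamma|\le k^i\epsilon/L$. With $i=\lceil\log_k(8Q)\rceil$, this covers all paths of length at most $8R$.

Cut a longer closed polygon into pieces $\Gamma_l$ of length between $4R$ and $8R$, with endpoints $z_l,z_{l+1}$. By \eqref{eq:A1} for $\{0,z_l,z_{l+1}\}$,
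\[
|\omega(z_l,z_{l+1})-\omega(0,z_{l+1})+\omega(0,z_l)|\le3\epsilon|\Gamma_l| .
\]
Summing over $l$ proves the first claim. Since $m\le k$, we have $\log_kQ\le1+C(Q/m)^{1/3}$. This gives the second claim, because $\sigma=\epsilon(1+(Q/m)^{1/3})$.
\end{proof}

The second step is a Jensen inequality for martingales interrupted by arbitrary jumps. An \emph{$n$-step process} is a sequence $X_0,Y_1,X_1,\dots,Y_n,X_n$ of $B$-valued random vectors on a finite probability space. We require $X_t$ and $Y_t$ to be adapted to a filtration $(\mathcal F_t)$, with $\EE[Y_t\mid\mathcal F_{t-1}]=X_{t-1}$. Set
\[
\vv=\sum_{t=1}^n\EE\|Y_t-X_{t-1}\|^2,\qquad\jj=\sum_{t=1}^n\EE\|X_t-Y_t\|,\qquad I=\EE\Big[\omega(X_0,X_n)-\sum_{t=1}^n\omega(Y_t,X_t)\Big].
\]
Orthogonality of martingale differences gives
\begin{equation}\label{eq:disp}
\EE\|X_n-X_0\|\le\sqrt\vv+\jj .
\end{equation}

\begin{lemma}\label{lem:process}
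Under Assumption~\ref{ass}, let $n=2^Jm$ for an integer $J\ge0$. Every $n$-step process satisfies
\[
I\ge-\epsilon\big[(9\cdot2^{J/2}-7)\sqrt\vv+(2J+2)\jj\big].
\]
\end{lemma}
\begin{proof}
\emph{The case $J=0$.} We sample the process along a tree of depth $m$ in which every internal node has $m$ children. The root receives a random atom of $\mathcal F_0$. Given the atom of a node at depth $t-1$, its children receive independent atoms of $\mathcal F_t$, drawn from the conditional law.

The root carries a value of $X_0$, and every other node carries a value of $(Y_t,X_t)$. These values form a set $Z$ of at most $k_m+1\le k+1$ points. Let $\Psi=\Psi_Z$. Now follow a uniformly random branch, chosen independently of the tree. The values along it have the law of the original process, and we denote them by the same letters.

Let $\bar Y_t$ be the average of the $m$ values of $Y_t$ at the children of the branch's node of depth $t-1$. Condition on the whole tree and on the branch up to that node. Convexity of $\Psi$ and \eqref{eq:A2} then give
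\[
\EE[\Psi(Y_t)-\Psi(X_{t-1})]\ge\EE\langle\g(X_{t-1}),\bar Y_t-X_{t-1}\rangle-\epsilon\,\EE\|\bar Y_t-X_{t-1}\| .
\]
The right-hand side does not involve $\Psi$. Given only the branch and its atoms up to depth $t-1$, the vector $\bar Y_t$ is an average of $m$ independent vectors of mean $X_{t-1}$. So the inner product has mean zero, and
\[
\EE\|\bar Y_t-X_{t-1}\|^2=\tfrac1m\,\EE\|Y_t-X_{t-1}\|^2 .
\]
Summing over the $m$ steps and using the Cauchy--Schwarz inequality, we get
\[
\EE\Big[\Psi(X_m)-\Psi(X_0)-\sum_{t=1}^m\big(\Psi(X_t)-\Psi(Y_t)\big)\Big]\ge-\epsilon\sqrt\vv .
\]
By \eqref{eq:A1} and \eqref{eq:disp}, replacing these increments by $\omega$ costs at most $\epsilon(\sqrt\vv+2\jj)$. Hence $I\ge-2\epsilon(\sqrt\vv+\jj)$.

\emph{From $J$ to $J+1$.} For any three points, \eqref{eq:A1} gives
\[
\omega(x,z)\ge\omega(x,y)+\omega(y,z)-2\epsilon(\|x-y\|+\|y-z\|).
\]
Split a $2n$-step process into two halves, with quantities $I_1,\vv_1$ and $I_2,\vv_2$. Applying the last inequality to $X_0,X_n,X_{2n}$ and using \eqref{eq:disp} yields
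\[
I\ge I_1+I_2-2\epsilon(\sqrt{\vv_1}+\sqrt{\vv_2}+\jj).
\]
The induction closes because $\sqrt{\vv_1}+\sqrt{\vv_2}\le\sqrt{2\vv}$ and $\sqrt2\,(9\cdot2^{J/2}-5)\le9\cdot2^{(J+1)/2}-7$.
\end{proof}

The last step turns this inequality into a convex potential by dynamic programming.

\begin{proof}[Proof of Theorem~\ref{th:sections} under Assumption~\ref{ass}]
Let $\psi_0$ be the potential given by Lemmas \ref{lem:pot} and \ref{lem:circ}. It is bounded on $B$. Set
\[
J=\lceil2\log_2(\kappa/\epsilon)\rceil,\quad n=2^Jm,\quad D=(2J+2)\epsilon+2\kappa,\quad\delta=\frac\sigma R,\quad\eta=\frac{25\epsilon^2}{m\delta}.
\]
Then $\kappa\le2^{J/2}\epsilon$ and $D\le C\sigma$. Also $\eta\le25\sigma^2/L$, since $\sigma^3\ge\epsilon^2LR/m$. For every $n$-step process, \eqref{eq:disp} and Lemma~\ref{lem:process} give
\[
\sum_{t=1}^n\EE[\psi_0(Y_t)-\psi_0(X_{t-1})]\ge I-\kappa(\sqrt\vv+2\jj)\ge-10\epsilon\sqrt{n\vv/m}-D\jj .
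\]
As $10\epsilon\sqrt{n\vv/m}\le\delta\vv+n\eta$, we deduce
\begin{equation}\label{eq:cost}
\sum_{t=1}^n\EE[\psi_0(Y_t)-\psi_0(X_{t-1})]+\delta\vv+D\jj\ge-n\eta .
\end{equation}

\emph{A nearly convex potential.} Define $W_0=0$ and, for $y\in B$,
\[
W_{i+1}(y)=\inf_{x,Y}\Big\{D\|x-y\|+\EE\big[\psi_0(Y)-\psi_0(x)+\delta\|Y-x\|^2+W_i(Y)\big]\Big\}.
\]
The infimum is over $x\in B$ and finitely valued random vectors $Y$ in $B$ with mean $x$. Each $W_i$ is finite and $D$-Lipschitz.

Choose $X_0$ and the law of $Y_1$ nearly optimally for $W_n(y)$. Given $Y_1$, choose $X_1$ and the law of $Y_2$ nearly optimally for $W_{n-1}(Y_1)$. Continue in this way and end with $X_n=Y_n$. For the resulting process, the left-hand side of \eqref{eq:cost} is at most $W_n(y)$ plus an arbitrarily small error. Hence $W_n\ge-n\eta$.

Let $V=\frac1n\sum_{i=0}^{n-1}W_i$, which is $D$-Lipschitz. Taking $x=y$ in the recursion and averaging over $i$ gives, whenever $\EE Y=x$,
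\[
V(x)-\eta\le V(x)+\tfrac1nW_n(x)\le\EE\big[\psi_0(Y)-\psi_0(x)+\delta\|Y-x\|^2+V(Y)\big].
\]
So $\psi_1=\psi_0+V+\delta\|\cdot\|^2$ satisfies $\psi_1(\EE Y)\le\EE\psi_1(Y)+\eta$ for all finitely valued $Y$ in $B$. Its convex envelope $\psi_2$ on $B$ therefore satisfies $\psi_1-\eta\le\psi_2\le\psi_1$.

\emph{From the potential to the operator.} For $x\in B_R$, choose $p(x)\in\partial\psi_2(x)$. The function $\psi_1-\psi_0$ is $(D+8\sigma)$-Lipschitz on $B$. Thus, for $z\in B$ and $r=\|z-x\|$,
\begin{equation}\label{eq:sand}
\langle p(x),z-x\rangle\le\psi_2(z)-\psi_2(x)\le\langle\g(x),z-x\rangle+\tfrac L2r^2+C\sigma r+\eta .
\end{equation}
Take $z-x$ in the direction of $p(x)-\g(x)$, with $r=\sigma/L\le2R$. This gives $\|p-\g\|\le C_1\sigma$ on $B_R$, for an absolute constant $C_1$.

If $(2+2C_1)\sigma>LR$, the constant mapping $\g(0)$ is within $3LR\le C\sigma$ of $\g$ on $B_R$, and we are done. Otherwise $\|p(x)-p(y)\|\le3LR$ on $B_R$, and \eqref{eq:sand} gives
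\[
0\le\psi_2(z)-\psi_2(x)-\langle p(x),z-x\rangle\le\frac{(1+\tau)L}2r^2+\frac{C\sigma^2}{\tau L}.
\]
Lemma~\ref{lem:smooth} provides $P\in\cP_{(1+\tau)L}$ with $\|P-p\|\le C\sigma/\sqrt\tau$ on $B_R$.
\end{proof}

\begin{remark}\label{rem:tau}
The constant $L$ can be kept at the price of a logarithm. By \eqref{eq:A2} and Lemma~\ref{lem:circ}, $\g$ satisfies Moreau's conditions up to $\kappa$. If $\kappa\le LR$, Theorem~\ref{th:moreau} gives $d_{L,R}(\g)\le7\kappa^{2/3}(LR)^{1/3}$.
\end{remark}

\paragraph{Sharpness.}
The proof above samples about $m^m$ points to gain a factor $m^{1/3}$. The next theorem shows that this cost is necessary, even if the test sees all components of $\g$ on each section.

\begin{theorem}\label{th:tree}
For every $k\ge2$ and $0<\epsilon\le LR$, there are a dimension $N$ and a continuous $\g:\RR^N\to\RR^N$ with the following properties.
\begin{enumerate}
\item[(i)] For every affine subspace $E$ of dimension at most $k$, some $P\in\cP_L$ satisfies $\|\g-P\|\le\epsilon$ on $E$. In particular, $\g$ has $\epsilon$-proximal $k$-sections.
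\item[(ii)] $d_{\infty,R}(\g)\ge c\big[\epsilon+\epsilon^{2/3}(LR/m(k))^{1/3}\big]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $L=1$ and $m=m(k)$. On $\RR$, the mapping $x\mapsto-\epsilon\max(-1,\min(x/R,1))$ satisfies (i). On $B_R$ it is at distance at least $\epsilon$ from every nondecreasing function. It therefore suffices to obtain the second term in (ii).

\emph{The construction.} Let $s=m+1$ and $b=1/16$, and let $n\ge1$ be an integer chosen below. Let $\cT$ be the rooted tree of depth $n$ in which every internal node has $n$ children. Write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$. In $\RR^{\cT}$, with canonical basis $(e_u)$, put
\[
\xi_u=\sum_{v\preceq u}e_v,\qquad\|X\|_\star=\max_{\mathcal I}\sum_{v\in\mathcal I}|X_v| .
\]
Here $\mathcal I$ ranges over singletons and sets of at most $s$ siblings. We have
\[
\|X\|_\infty\le\|X\|_\star\le\sqrt s\,\|X\|,\qquad1\le\|\xi_u-\xi_w\|_\star\le2\quad(u\ne w).
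\]
With $\Theta(t)=t_+^2/2$, define for $S\subset\cT$ and $X,Y\in\RR^\cT$
\[
F_S(X,Y)=\tfrac14\|Y\|^2+\sum_{u\in S}\Theta\big(b-\|X-\xi_u\|_\star-\tfrac14\|Y-e_u\|^2\big).
\]
The term indexed by $u$ and its $Y$-gradient vanish unless $\|Y-e_u\|<1/2$. These balls are disjoint. Hence $F_S$ is $\sqrt s$-Lipschitz in $X$. It is $C^{1,1}$ in $Y$, with $\nabla_Y^2F_S\preceq(\frac12+b)\Id\preceq\Id$ almost everywhere. Set $F=F_\cT$ and
\[
a=\frac R{4n},\qquad h=a\sqrt n,\qquad\g(x,y)=\big(0,\ a\nabla_YF(x/h,y/a)\big)\quad\text{on }\RR^\cT\times\RR^\cT .
\]

\emph{A section meets few terms.} Fix $E$ of dimension at most $k$. Let $S$ be the set of nodes $u$ such that $\|y/a-e_u\|<1/2$ for some $(x,y)\in E$. On $E$, we may replace $F$ by $F_S$ in the definition of $\g$.

The $y$-components of $E$ span a space $E'$ of dimension at most $k+1$. We have $\|\Pi_{E'}e_u\|^2\ge3/4$ for $u\in S$, and $\sum_u\|\Pi_{E'}e_u\|^2=\dim E'$. Since $k+1\le k_s\le4s^s$ by \eqref{eq:m},
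\[
|S|\le\tfrac43(k+1)\le s^{s+3}.
\]

\emph{A small correction makes $F_S$ convex.} We construct a $C\sqrt m$-Lipschitz function $V(X)$ such that $F_S+V$ is convex. If $S$ is empty, take $V=0$.

Otherwise, let the weight of a node be the number of elements of $S$ in its subtree. Among the children of each node, call the $\min(s,n)$ of largest weight \emph{heavy}, breaking ties arbitrarily, and call the others \emph{light}. A light node has at most $1/s$ of the weight of its parent. So the path from the root to any $u\in S$ contains at most $s+3$ light nodes. If $T$ is the projection onto the light coordinates, this says that $\|T\xi_u\|^2\le s+3$. For $u\in S$, define
\begin{align*}
\lambda_u(X)&=X_u-1-\sum_{v\text{ heavy child of }u}X_v,\\
A_u(X)&=\|TX\|^2-\|T(X-\xi_u)\|^2+\lambda_u(X),
\end{align*}
and put
\[
V(X)=\max_{u\in S}\big[4A_u(X)+\|X-\xi_u\|_\star\big].
\]
Each $A_u$ is affine, with gradient of norm at most $2\sqrt{s+3}+\sqrt{s+1}$. Thus $V$ is convex and $C\sqrt m$-Lipschitz.

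We claim that $u\in S$ attains the maximum whenever $\|X-\xi_u\|_\star\le b$. Let $w\in S\setminus\{u\}$ and $q=\|T(\xi_u-\xi_w)\|^2$. The entries of $\xi_u-\xi_w$ lie in $\{0,\pm1\}$, and $\|X-\xi_u\|_\infty\le b$, so
\[
\|T(X-\xi_w)\|^2-\|T(X-\xi_u)\|^2\ge(1-2b)q .
\]
The functions $\lambda_u,\lambda_w$ are $2$-Lipschitz for $\|\cdot\|_\star$, and $\lambda_u(\xi_u)=0$. Therefore
\[
A_u(X)-A_w(X)\ge(1-2b)q-\lambda_w(\xi_u)-4b .
\]
If $u$ lies in the subtree of a light child of $w$, then $\lambda_w(\xi_u)=0$ and $q\ge1$. In all other cases $\lambda_w(\xi_u)=-1$. So $A_u(X)-A_w(X)\ge1-6b\ge1/2$. Since $\|X-\xi_w\|_\star-\|X-\xi_u\|_\star\le2$, the claim follows.

Now consider the convex function $H$ and the affine functions $H_u$ given by
\[
H=V(X)+\tfrac14\|Y\|^2,\qquad H_u=4A_u(X)+b+\tfrac14\|Y\|^2-\tfrac14\|Y-e_u\|^2 .
\]
We have $H_u-H\le b-\|X-\xi_u\|_\star-\frac14\|Y-e_u\|^2$. By the claim, equality holds whenever the right-hand side is positive. So $\Theta(H_u-H)$ is exactly the term of $F_S$ indexed by $u$. At most one such term is nonzero at any point, and $\Theta(t)=\max_{0\le\theta\le1}(\theta t-\theta^2/2)$ for $t\le1$. Consequently
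\[
F_S+V=\max_{u\in S}\ \max_{0\le\theta\le1}\big[(1-\theta)H+\theta H_u-\theta^2/2\big],
\]
which is convex.

\emph{Proof of (i).} The function $\Psi(x,y)=a^2(F_S+V)(x/h,y/a)$ is convex and satisfies $\nabla_y^2\Psi\preceq\Id$. It is $\epsilon'$-Lipschitz in $x$, where $\epsilon'=C_2\sqrt m\,Rn^{-3/2}$ and $C_2\ge1$ is absolute.

Let $p$ be a selection of $\partial\Psi$. Its first component has norm at most $\epsilon'$, and its second is $\nabla_y\Psi$. Thus $\|p-\g\|\le\epsilon'$ on $E$. For arbitrary $z=(x,y)$ and $z'=(x',y')$,
\[
0\le\Psi(z')-\Psi(z)-\langle p(z),z'-z\rangle\le\tfrac12\|y'-y\|^2+2\epsilon'\|x'-x\|\le\tfrac12\|z'-z\|^2+2\epsilon'^2 .
\]
Lemma~\ref{lem:smooth}, applied on the whole space, gives $P\in\cP_1$ with $\|P-p\|\le\sqrt8\,\epsilon'$. So $\|P-\g\|\le4\epsilon'$ on $E$, and (i) holds with
\begin{equation}\label{eq:n}
n=\big\lceil(4C_2\sqrt m\,R/\epsilon)^{2/3}\big\rceil\le Cm^{1/3}(R/\epsilon)^{2/3}.
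\end{equation}

\emph{Proof of (ii).} Suppose that $\g$ is within $d$ of a selection of $\partial\Phi$ on $B_R$, with $\Phi$ convex. All points used below lie in $B_R$, since $h^2(n+1)+a^2<R^2$. By \eqref{eq:int}, $\Phi$ is $d$-Lipschitz in $x$. Since $F(X,0)=0$, the same inequality gives
\begin{equation}\label{eq:vert}
|\Phi(h\xi_v,ae_u)-\Phi(h\xi_v,0)-a^2F(\xi_v,e_u)|\le da\qquad(u,v\in\cT).
\end{equation}
Let $u$ be an internal node, and let $v$ range over its $n$ children. The average of the points $h\xi_v$ is at distance $h/\sqrt n=a$ from $h\xi_u$. By convexity,
\[
\frac1n\sum_v\Phi(h\xi_v,ae_u)\ge\Phi(h\xi_u,ae_u)-da .
\]
We have $F(\xi_u,e_u)=\frac14+\frac{b^2}2$ and $F(\xi_v,e_u)=\frac14$. So \eqref{eq:vert} shows that some child $v$ satisfies
\[
\Phi(h\xi_v,0)\ge\Phi(h\xi_u,0)+\tfrac12b^2a^2-3da .
\]
Follow such children from the root to a leaf. The total increase of $\Phi(\cdot,0)$ is at least $n(\frac12b^2a^2-3da)$. The two endpoints are at distance $h\sqrt n=na$, so it is at most $dna$. Hence $d\ge b^2a/8=cR/n$, and \eqref{eq:n} gives (ii).
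\end{proof}

\subsection{Finite subsets}
Call $\g$ \emph{$(M,\epsilon)$-consistent} if, for every set of at most $M$ points of $B_{4R}$, some $P\in\cP_L$ satisfies $\|\g-P\|\le\epsilon$ on that set. For each set, this is a convex feasibility problem by the interpolation conditions of \cite{thg}.

\begin{theorem}\label{th:finite}
Let $Q=LR/\epsilon\ge5$.
\begin{enumerate}
\item[(i)] In every dimension, a $(Q^{CQ},\epsilon)$-consistent mapping satisfies $d_{2L,R}(\g)\le C\epsilon$.
\item[(ii)] For every $A\ge1$ there is $c_A>0$ such that, for all sufficiently large $Q$, some $(Q^{c_AQ},\epsilon)$-consistent mapping, in some dimension, satisfies $d_{\infty,R}(\g)>A\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $k=k_{\lceil Q\rceil}$. Consistency on pairs gives the first bound in Assumption~\ref{ass}. Let $Z\subset B_{4R}$ have at most $k+1$ points. On each segment joining two of them, place at most $8Q+2$ points, including the endpoints, with spacing at most $\epsilon/L$. This uses at most $(k+1)^2(8Q+2)\le Q^{CQ}$ points.

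Choose $P=\nabla\Psi\in\cP_L$ within $\epsilon$ of $\g$ at these points. The Lipschitz bounds on $\g$ and $P$ give $\|\g-P\|\le5\epsilon$ on all the segments. So Assumption~\ref{ass} holds with $5\epsilon$ in place of $\epsilon$ and $\Psi_Z=\Psi$. Apply Theorem~\ref{th:sections}, which was proved under that assumption, with $\tau=1$ and $m(k)\ge Q$.

(ii) Let $c$ be the constant of Theorem~\ref{th:tree}. Take $m=\lfloor(c/A)^3Q\rfloor$ and $k=k_m$. The mapping of that theorem satisfies $d_{\infty,R}(\g)>c\epsilon(Q/m)^{1/3}\ge A\epsilon$. It is $(k,\epsilon)$-consistent, and $k\ge m^m\ge Q^{c_AQ}$ for large $Q$.
\end{proof}

\section{Convergence of inexact proximal algorithms}
The convergence results of \cite{lv} require a known bound on $\|\g-\prox_\phi\|$. Theorem~\ref{th:moreau} supplies both the penalty and the bound. We state the consequence for forward-backward splitting, with the step size absorbed into $f$:
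\begin{equation}\label{eq:fb}
x_{i+1}=\g\big(x_i-\nabla f(x_i)\big).
\end{equation}

\begin{proposition}
Let $\g$ satisfy Moreau's conditions up to $\epsilon$ on $B_{4R}$. There is a $(1-1/L)$-weakly convex penalty $\phi$, independent of $f$, with the following property. Suppose that $\Id-\nabla f$ is $q$-Lipschitz with $Lq<1$, and that the arguments of $\g$ in \eqref{eq:fb} stay in $B_R$. Then $f+\phi$ has a unique minimizer $x^*$, and
\[
\|x_i-x^*\|\le(Lq)^i\|x_0-x^*\|+\frac{7\epsilon^{2/3}(LR)^{1/3}}{1-Lq}.
\]
For $N\ge2$, the constant $7$ cannot be replaced by one smaller than $1/128$, even if arbitrary penalties are allowed.
\end{proposition}
\begin{proof}
Take $P=\prox_\phi$ from Theorem~\ref{th:moreau} and Proposition~\ref{prop:gn}. The function $f+\phi$ is $(1/L-q)$-strongly convex, and its minimizer satisfies $x^*=P(x^*-\nabla f(x^*))$. Thus
\[
\|x_{i+1}-x^*\|\le Lq\|x_i-x^*\|+7\epsilon^{2/3}(LR)^{1/3},
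\]
and we iterate as in \cite{lv}.

For the last claim, take $L=1$, the mapping $\g=G$ of Theorem~\ref{th:plane}, and $f=\frac12\|\cdot-y\|^2$ with $y\in B_R$. Then $q=0$ and $x_i=G(y)$ for $i\ge1$, while $x^*=\prox_\phi(y)$. The supremum over $y$ of their distance is at least $d_{\infty,R}(G)$.
\end{proof}

\section{Conclusion}
Inexact proximal operators can be recognized without knowing a penalty, with constants independent of the dimension. Moreau's conditions control the backward error with the optimal exponent $2/3$. Sections of dimension $k$ improve the estimate by the factor $m(k)^{1/3}$ and no more. A linear estimate holds once subsets of $Q^{\Theta(Q)}$ points are tested.

These results concern uniform errors, and they do not provide an efficient test for a given network. Two questions remain. The first is the sharp form of Theorem~\ref{th:sections} when the Lipschitz constant may not increase at all, where Remark~\ref{rem:tau} gives only an upper bound. The second is the optimal estimate for sections in a fixed dimension $N>k$, since the dimension in Theorem~\ref{th:tree} grows quickly with $Q$.

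\end{document}
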